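\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title[The Frequency of Simpson Conversion]{The Frequency of Simpson Conversion \\ in Binary Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generic table on $n$ binary variables induces a triangulation of the $n$-cube, called its shape. We prove that if one table is drawn at random, uniformly up to scale, and a second is drawn in the same way among tables of the same shape, then their sum has a different shape with probability at least $1-n^{-cn}$ for large $n$, where $c>0$ is a constant. For $n=3$ we find the exact volumes of all $74$ regions of the probability simplex that correspond to shapes. This answers a question of Linusson and Stamps and disproves their conjectured value $17/900$ for the probability that two independent tables have the same shape.
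\end{abstract}

\maketitle

\section{Introduction}

Two populations can agree about the direction of an association and still produce the opposite association when they are pooled. For two binary variables this is Simpson reversal. For $n$ binary variables, the role of the direction is played by a triangulation of the $n$-cube, obtained by lifting each vertex to the logarithm of its entry in the contingency table. Such triangulations were introduced into genetics in \cite{BPS} as the \emph{shapes} of fitness landscapes. Linusson and Stamps \cite{LS} say that a \emph{Simpson conversion} occurs when two tables of the same shape have a sum of another shape, and they determine which conversions exist for $n=3$.

To judge how far a pooled shape can be trusted, one also needs to know how often conversion happens. For $n=2$, two random tables of the same shape convert with probability $1/30$ \cite{PP}. For $n=3$, the simulations in \cite{LS} put the proportion of conversions among agreeing pairs near $2/17$. That paper asks for formulas for the volumes of the regions of the probability simplex that correspond to shapes, and for a way to treat higher dimensions, where the triangulations cannot be listed. We know of no earlier result on the frequency of conversion for $n\ge4$.

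In this paper we show that in high dimensions conversion is the rule. Let $F$ have independent exponential entries, so that it is uniform on the probability simplex after normalisation, and let $G$ be drawn from the same law conditioned on having the shape of $F$. Our main result, Theorem~\ref{thm:main}, says that $F+G$ keeps this shape with probability at most $n^{-cn}$ for large $n$. It also has a form in which the tables are not random. Outside a set of shapes of total volume at most $\exp(-2^{n/2})$, \emph{any} two tables of the same shape, with entries between $n^{-cn}$ and $n^{cn}$, can keep that shape under pooling only if two main effects of the second table are finely tuned. The reason is geometric. In logarithmic coordinates, the region of a typical shape lies superexponentially close to one of its supporting hyperplanes, and pooling does not respect that hyperplane.

For $n=3$ we compute the volumes of all $74$ regions in closed form (Theorem~\ref{thm:volumes}). The probability that two independent tables have the same shape turns out to be a transcendental number, approximately $0.018875$, rather than the value $17/900$ conjectured in \cite{LS}. We also obtain the exact distribution of the nonnegative rank of a random $2\times2\times2$ table. As far as we know, such probabilities had previously been found only by simulation; see \cite{LS,SM}, and \cite{CKS} for another law of the heights.

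Two limitations should be stated. We do not compute the conversion probability for $n=3$, conjectured in \cite{LS} to be $1/450$. Also, our sampling scheme weights a shape by its volume, whereas drawing independent pairs until they agree weights it by the square of its volume. Theorem~\ref{thm:main} does not cover the second scheme.

Section~\ref{S:shapes} fixes the definitions, and Section~\ref{S:3D} treats dimension three. In Section~\ref{S:thin} we prove that typical regions are thin, and in Section~\ref{S:main} we deduce the main theorem. Section~\ref{S:future} shows that these conversions are rarely visible in a given $2\times2$ slice and lists open problems.

\section{Shapes of Random Tables}\label{S:shapes}

Let $V_n=\{0,1\}^n$ and $N=2^n$. A \emph{table} is a function $F:V_n\to\R_{>0}$. Logarithms are natural, and we write $f=\log F$, $g=\log G$, $h=\log H$.

Let $a:V_n\to\R$, and let $\sigma\subseteq V_n$ consist of $n+1$ affinely independent vertices. We identify $\sigma$ with its convex hull and write $\ell_\sigma^a$ for the affine function that agrees with $a$ on the vertices of $\sigma$. We call $\sigma$ a \emph{cell} of $a$ if
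\[
a(w)<\ell^a_\sigma(w)\qquad\text{for all } w\in V_n\setminus\sigma .
\]
For $a$ outside finitely many hyperplanes, the cells form a triangulation of $[0,1]^n$. The \emph{shape} of $F$ is the triangulation given in this way by $f$.

We use three standard facts \cite{DRS}. The functions that induce a given shape $T$ form an open convex cone $C_T\subseteq\R^{N}$. This cone is invariant under adding affine functions. Finally, the restriction of $T$ to a face of the cube is the triangulation induced by the restriction of any $a\in C_T$. We call $R_T=\{F:\log F\in C_T\}$ the \emph{region} of $T$.

A \emph{random table} has independent exponential entries of mean $1$. Each $f(w)$ then has density $\exp(t-e^t)\le1$. After normalisation a random table is uniform on the probability simplex, so $p_T=P(F\in R_T)$ is the relative volume of the region in the simplex. We call it the \emph{volume} of $T$.

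\begin{definition}
A \emph{matched pair} consists of a random table $F$, of shape $T$ say, and a table $G$ drawn from the law of a random table conditioned on $R_T$.
\end{definition}

Thus $T$ has law $(p_T)$, the tables $F$ and $G$ are independent given $T$, and each is by itself a random table. Independent tables, on the other hand, agree with probability $\sum_Tp_T^2$. This is at most $2^{-N/4}$, as one sees by comparing diagonals on $N/4$ disjoint squares.

\begin{example}
For $n=2$ there are two shapes, each of volume $1/2$. Two independent tables agree and then reverse with probability $1/60$, by a result of Hadjicostas presented in \cite{PP}. A matched pair therefore converts with probability $1/30$.
\end{example}

\section{Volumes in Three Dimensions}\label{S:3D}

\subsection{The Six Types}

The $74$ triangulations of the $3$-cube fall into six symmetry types. Following \cite{LS}, a vertex is \emph{full} if it lies on the diagonals of all three squares containing it, and \emph{empty} if it lies on none. A \emph{corner} is a tetrahedron formed by a vertex and its three neighbours. Let $k$ be the number of pairs of opposite squares whose diagonals are parallel. The following data come from the classification in \cite[Theorem 6.3.10]{DRS} and \cite[Section 4]{LS}.
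\[
\begin{array}{l|cccccc}
\text{Type}&\mathrm{I}&\mathrm{II}&\mathrm{III}&\mathrm{IV}&\mathrm{V}&\mathrm{VI}\\ \hline
\text{triangulations}&2&8&24&12&24&4\\
k&0&0&1&3&2&3\\
\text{full vertices}&4&4&2&0&1&2\\
\text{empty vertices}&4&4&2&2&1&0\\
\text{corners}&4&3&2&2&1&0
\end{array}
\]
A triangulation has Type I exactly when it contains one of the two regular tetrahedra. By symmetry, triangulations of the same type have the same volume. Let $P_{\mathrm I},\dots,P_{\mathrm{VI}}$ be the total volumes of the types, and let $A_j=P(k=j)$.

\begin{lemma}\label{lem:linear}
We have $A_1=1-3A_0$, $A_2=3A_0-\frac12$ and $A_3=\frac12-A_0$.
\end{lemma}

\begin{proof}
Let $\chi_i=1$ if the two squares perpendicular to the $i$th axis have parallel diagonals, and $\chi_i=-1$ otherwise. Opposite squares are independent, so $E\chi_i=0$ and $Ek=3/2$.

The four numbers $f_{xy1}-f_{xy0}$ are independent and identically distributed. Place them around the cycle $00,10,11,01$. Then $\chi_1\chi_2$ is the product of the signs of the four increments. It is negative exactly when the numbers are cyclically monotone, which has probability $1/3$. Hence $E\chi_1\chi_2=1/3$. The sum $\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3$ equals $3$ if $k\in\{0,3\}$ and $-1$ otherwise, so $A_0+A_3=1/2$. Now use $\sum A_j=1$ and $\sum jA_j=3/2$.
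\end{proof}

\subsection{Some Integrals}

The next lemma integrates over the affine function through a tetrahedron. This is the usual way to count facets of random polytopes, going back to \cite{RS}. For $x\in(0,1)^3$, let $P_x(v)=\prod_i x_i^{v_i}(1-x_i)^{1-v_i}$ be the product distribution on $V_3$ with mean $x$.

\begin{lemma}\label{lem:integral}
Let $\sigma\subseteq V_3$ be a tetrahedron of volume $D/6$ and let $W\subseteq V_3\setminus\sigma$. For a random table,
\[
P\big(f(w)>\ell^f_\sigma(w)\text{ for all }w\in W\big)
=6D\int_{(0,1)^3}\frac{\prod_{v\in\sigma}P_x(v)}{P_x(\sigma\cup W)^4}\,\prod_{i=1}^3\frac{dx_i}{x_i(1-x_i)} .
\]
\end{lemma}

\begin{proof}
On $V_3$ we can write $\ell_\sigma^f(v)=\log(RP_x(v))$ for unique $R>0$ and $x\in(0,1)^3$. The linear map from the coefficients of $\ell^f_\sigma$ to its values on $\sigma$ has determinant $\pm D$. Hence
\[
\prod_{v\in\sigma}df(v)=D\,\frac{dR}{R}\prod_i\frac{dx_i}{x_i(1-x_i)} .
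\]
The density of the four values is $R^4e^{-RP_x(\sigma)}\prod_{v\in\sigma}P_x(v)$. Given them, the event has probability $e^{-RP_x(W)}$. Now integrate over $R$.
\end{proof}

We say that $w$ is \emph{above} $\sigma$ if $f(w)>\ell^f_\sigma(w)$.

\begin{lemma}\label{lem:corner}
All four remaining vertices are above a given corner with probability $2/9$. A given vertex is full with probability $2\pi^2-39/2$.
\end{lemma}

\begin{proof}
Take the corner at $000$. Lemma~\ref{lem:integral} gives $6\int\prod_i(1-x_i)^2P_x(\sigma\cup W)^{-4}dx$, which is $6/27$ when $W=V_3\setminus\sigma$. The vertex $000$ is full exactly when $110$, $101$ and $011$ are above $\sigma$. For this $W$ we have $P_x(\sigma\cup W)=1-x_1x_2x_3$. Expanding in powers of $x_1x_2x_3$ and summing by partial fractions gives
\[
8\sum_{j\ge1}\frac1{j^2(j+1)^2(j+2)^2}=2\pi^2-\frac{39}2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:regular}
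Let $m_j$ be the probability that $j$ given vertices outside $\sigma=\{000,011,101,110\}$ are all above $\sigma$. Then
\[
m_1=\frac45-\frac{8\sqrt5\,\pi^2}{625},\qquad m_2=\frac32-\frac{\pi^2}8,\qquad m_3=10-\pi^2,\qquad m_4=\frac1{18}.
\]
\end{lemma}

\begin{proof}
The symmetries of $\sigma$ permute the other four vertices arbitrarily, so $m_j$ is well defined. By Lemma~\ref{lem:integral}, it equals $12\int\prod_ix_i(1-x_i)\,P_x(\sigma\cup W)^{-4}dx$ with $|W|=j$. Thus $m_4=12/216$. Omitting $111$ from $W$ and expanding as before gives
\[
m_3=2\sum_{j\ge1}\frac{j}{(j+1)^2(j+2)^2}=10-\pi^2 .
\]

For $m_1$ and $m_2$ take $W=\{111\}$ and $W=\{111,100\}$. Integrate over $x_1$ using
\[
\int_0^1\frac{x(1-x)\,dx}{((1-x)A+xB)^4}=\frac1{6A^2B^2},
\]
and substitute $x_2/(1-x_2)=e^{s+t}$ and $x_3/(1-x_3)=e^{s-t}$. The result is
\[
4\iint_{\R^2}\frac{ds\,dt}{(2\cosh s)^2(2\cosh t+u)^2},
\]
with $u=e^s$ for $m_1$ and $u=2\cosh s$ for $m_2$. The integral over $t$ is $-I'(u)$, where
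\[
I(u)=\int_\R\frac{dt}{2\cosh t+u},\qquad I(2\cosh\theta)=\frac\theta{\sinh\theta},\qquad I(2\cos\theta)=\frac\theta{\sin\theta}.
\]
Therefore
\[
m_2=\int_0^\infty\Big(\frac{s\cosh s-\sinh s}{\sinh^3s}-\frac{2s}{\sinh 2s}+\frac1{\cosh^2s}\Big)ds=\frac12-\frac{\pi^2}8+1 .
\]

For $m_1$, put $J_r=\int_0^\infty I(u)(1+u^2)^{-r}du$. Integration by parts gives
\[
m_1=-4\int_0^\infty\frac{uI'(u)\,du}{(1+u^2)^2}=16J_3-12J_2 .
\]
The formulas for $I$ show that $(u^2-4)I'+uI=2$. Multiply this by $u/(1+u^2)^2$ and integrate by parts to get $2J_1-18J_2+20J_3=1$. Multiply it instead by $u/(1+u^2)$ and integrate over $[0,L]$. The boundary term and the right side are both $2\log L+o(1)$, so $6J_1=10J_2$. Together these relations give $m_1=\frac45-\frac4{25}J_1$.

Substituting $u=2\cos(\theta/2)$ on $[0,2]$ and $u=2\cosh(\theta/2)$ on $[2,\infty)$, we have
\[
2J_1=\int_0^\pi\frac{\theta\,d\theta}{3+2\cos\theta}+\int_0^\infty\frac{\theta\,d\theta}{3+2\cosh\theta}.
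\]
With $q=(3-\sqrt5)/2$,
\[
\frac{\sqrt5}{3+2\cos\theta}=1+2\sum_{j\ge1}(-q)^j\cos j\theta,\qquad
\frac{\sqrt5}{3+2\cosh\theta}=\frac1{1+qe^\theta}-\frac1{1+e^\theta/q}.
\]
Hence, in terms of the dilogarithm,
\[
2\sqrt5\,J_1=\frac{\pi^2}2+2\Li_2(q)-\Li_2(-q)-\Li_2(-1/q).
\]
The classical identities $\Li_2(-q)+\Li_2(-1/q)=-\frac{\pi^2}6-\frac12\log^2q$ and $\Li_2(q)=\frac{\pi^2}{15}-\frac14\log^2q$ (see \cite{Zagier}) reduce the right side to $4\pi^2/5$. This gives the stated value of $m_1$.
\end{proof}

\subsection{The Volumes}

\begin{theorem}\label{thm:volumes}
The total volumes of the six types are as follows. Each is shared equally by the triangulations of that type.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\text{Type}&\text{total volume}&\text{approximate value}\\ \hline
\mathrm{I}&\big(\frac{13}2+\frac{64\sqrt5}{625}\big)\pi^2-\frac{2983}{45}&0.123416\\
\mathrm{II}&\big(\frac{19}2-\frac{64\sqrt5}{625}\big)\pi^2-\frac{4112}{45}&0.123588\\
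\mathrm{III}&474-48\pi^2&0.258989\\
\mathrm{IV}&\frac{1897}{12}-16\pi^2&0.169663\\
\mathrm{V}&48\pi^2-\frac{947}2&0.241011\\
\mathrm{VI}&\frac1{12}&0.083333
\end{array}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:corner}, the expected number of full vertices is $\Phi=16\pi^2-156$.

Consider the shape of $1/F$, and let $Q_{\mathrm I},Q_{\mathrm{II}}$ be the probabilities that it has Type I or II. Replacing $F$ by $1/F$ switches all six face diagonals. It therefore preserves $k$ and exchanges full and empty vertices. A tetrahedron is a cell of $-f$ exactly when all other vertices are above it. So $Q_{\mathrm I}=2m_4=1/9$, and the shape of $1/F$ has $8\cdot\frac29$ corners on average.

The number of empty vertices exceeds the number of corners by one in Type II and equals it otherwise. Hence $Q_{\mathrm{II}}=\Phi-16/9$, and
\[
A_0=Q_{\mathrm I}+Q_{\mathrm{II}}=\Phi-\tfrac53=16\pi^2-\tfrac{473}3 .
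\]
Lemma~\ref{lem:linear} now gives $P_{\mathrm{III}}=A_1$, $P_{\mathrm V}=A_2$ and $P_{\mathrm{IV}}+P_{\mathrm{VI}}=A_3$. Counting full vertices in the shape of $F$,
\[
\Phi=4A_0+2A_1+A_2+2P_{\mathrm{VI}}=A_0+\tfrac32+2P_{\mathrm{VI}},
\]
so $P_{\mathrm{VI}}=1/12$. Finally, inclusion and exclusion gives $P_{\mathrm I}=2(1-4m_1+6m_2-4m_3+m_4)$, and $P_{\mathrm{II}}=A_0-P_{\mathrm I}$.
\end{proof}

\begin{corollary}\label{cor:agree}
Two independent random $2\times2\times2$ tables have the same shape with probability
\[
\frac{P_{\mathrm I}^2}2+\frac{P_{\mathrm{II}}^2}8+\frac{P_{\mathrm{III}}^2}{24}+\frac{P_{\mathrm{IV}}^2}{12}+\frac{P_{\mathrm V}^2}{24}+\frac{P_{\mathrm{VI}}^2}4\approx0.018875 .
\]
This number is transcendental.
\end{corollary}

\begin{proof}
It is a polynomial in $\pi^2$ with algebraic coefficients and positive quadratic term.
\end{proof}

The value is consistent with the estimate $1.888\pm0.012\%$ in \cite[Section 6.1]{LS}. There it was conjectured to be $17/900$, split as $2/900$ for conversion and $15/900$ for no conversion. The first value is wrong, and hence so is at least one of the other two.

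The \emph{nonnegative rank} of a table is the least number of nonnegative rank one tables that sum to it. For a generic positive $2\times2\times2$ table it is $2$ for Type VI \cite{ARSZ}, $3$ for Types III, IV and V, and $4$ for Types I and II \cite[Section 4]{SM}.

\begin{corollary}
A random $2\times2\times2$ table has nonnegative rank $2$, $3$ and $4$ with probabilities $\frac1{12}$, $\frac{1903}{12}-16\pi^2$ and $16\pi^2-\frac{473}3$, respectively. \qed
\end{corollary}

In particular, the models of Seigal and Mont\'ufar, whose volume is estimated in \cite{SM} as $75.3\%$, have volume $\frac{476}3-16\pi^2$.

\section{Thin Regions in High Dimensions}\label{S:thin}

We now show that a typical cone $C_T$ lies very close to a hyperplane of a special kind.

\begin{definition}
A \emph{bridge} of a shape $T$ is a linear form
\[
b(a)=a(v')-a(v)+\sum_{w\,:\,w_1=0}\mu_w\,a(w)
\]
that is positive on $C_T$, where $v_1=v'_1=1$ and, for some $j$, $v_j=1$ and $v'_j=0$. The shape $T$ is \emph{$\theta$-thin} if it has a bridge with $b(a)\le\theta\|a\|_\infty$ for all $a\in C_T$.
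\end{definition}

Bridges compare two entries on the facet $x_1=1$ with a slope on the facet $x_1=0$. We will show that the cells of one facet have so many different slopes that two entries on the opposite facet have a reasonable chance of nearly matching one of them. The first four lemmas concern cubes of an auxiliary dimension $d$.

\subsection{Setup and Geometric Lemmas}

The first lemma adapts to stars of faces the classical use of Hadamard's inequality to bound the volumes of simplices in a cube (see \cite{Glazyrin}).

\begin{lemma}\label{lem:star}
Let $K$ be a $k$-dimensional face of a triangulation of $[0,1]^d$. The $d$-simplices containing $K$ have total volume at most $d^{d/2}/k!$.
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection onto the $(d-k)$-dimensional space perpendicular to $K$, and let $\sigma\supseteq K$ be a $d$-simplex. Each fibre of $\pi$ in $\sigma$ is a translate of a shrunken copy of $K$, so $\vol\sigma\le\vol_k(K)\vol_{d-k}(\pi\sigma)$.

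Near the centroid of $K$, the simplex $\sigma$ coincides with the preimage of the tangent cone of $\pi\sigma$ at its vertex $\pi K$. Hence the simplices $\pi\sigma$ have disjoint interiors. They lie in a box of side $\sqrt d$, so their total volume is at most $d^{(d-k)/2}$. Finally, $\vol_k(K)\le d^{k/2}/k!$ by Hadamard's inequality.
\end{proof}

For a $d$-simplex $\sigma$ with vertices in $V_d$, let $\lambda^\sigma_w(x)$ be the barycentric coordinates of $x$, with $\lambda_w^\sigma=0$ for $w\notin\sigma$. For $y\in V_d$ define $\mu^\sigma(y)\in\R^{V_d}$ by $\mu^\sigma_w(y)=\lambda^\sigma_w(y)-\lambda^\sigma_w(0)$. Then
\begin{equation}\label{eq:slope}
\ell^a_\sigma(y)-\ell_\sigma^a(0)=\sum_w\mu_w^\sigma(y)\,a(w).
\end{equation}

\begin{lemma}\label{lem:slopes}
Let $d$ be large, and let $\cS$ be a set of $d$-simplices of one triangulation of $[0,1]^d$ with vertices in $V_d$, of total volume at least $4^{-d}/2$. Then there are $y\in V_d\setminus\{0\}$ and at least $d^{d/10}$ simplices $\sigma\in\cS$ whose vectors $\mu^\sigma(y)$ are pairwise at $\ell^\infty$-distance at least $1/(2d)$.
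\end{lemma}

\begin{proof}
For each $y$, choose a maximal subset $\cS_y\subseteq\cS$ with this separation property, and let $L=\max_y|\cS_y|$. Call $w$ \emph{heavy} for $(\sigma,y)$ if $|\mu^\sigma_w(y)|\ge1/(2d)$. By maximality, for every $\sigma\in\cS$ there is $\tau\in\cS_y$ with $\|\mu^\sigma(y)-\mu^\tau(y)\|_\infty<1/(2d)$. Every heavy vertex has $\mu^\tau_w(y)\ne0$, and so is a vertex of $\tau$.

Fix $\sigma\in\cS$ and a vertex $w$ of $\sigma$. The affine function $\lambda^\sigma_w$ takes the values $0$ and $1$ on the cube, so one of its partial derivatives has modulus at least $1/d$. Pairing the vertices $y$ along that coordinate shows that $w$ is heavy for at least half of them. By averaging, there are $y_1,y_2$ such that at least $3(d+1)/4$ vertices of $\sigma$ are heavy for $(\sigma,y_1)$ or $(\sigma,y_2)$.

Thus $\sigma$ has a face $K$ of dimension at least $3d/4-1$ whose vertices belong to $\tau_1$ or $\tau_2$, for some $\tau_i\in\cS_{y_i}$. There are at most $4^dL^24^{d+1}$ choices of $y_1,y_2,\tau_1,\tau_2$ and $K$. By Lemma~\ref{lem:star},
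\[
\tfrac12\,4^{-d}\le 4^{2d+1}L^2\,\frac{d^{d/2}}{\lceil3d/4-1\rceil!}\le e^{O(d)}L^2d^{-d/4}.
\]
So $L\ge d^{d/10}$ for large $d$. The maximum is not attained at $y=0$, because $\mu^\sigma(0)=0$.
\end{proof}

\subsection{Probabilistic Lemmas}

Put $\delta=2^{-7d}$. A cell $\sigma$ of $f$ is \emph{stable} if it is a cell of every $a$ with $\|a-f\|_\infty\le\delta$. It is \emph{flat} if $\|\nabla\ell^a_\sigma\|_1<12$ for all these $a$. The proof of stability below is a variant of the isolation argument of \cite{MVV}.

\begin{lemma}\label{lem:good}
With probability tending to $1$ as $d\to\infty$, a random table on $V_d$ satisfies $\max f\le\log d$ and has stable flat cells of total volume at least $4^{-d}/2$.
\end{lemma}

\begin{proof}
The first property fails with probability at most $(2/e)^d$. Let $B=[\frac38,\frac58]^d$. The cells meeting $B$ have total volume at least $4^{-d}$. It suffices to show that, with probability tending to $1$, all stable cells meeting $B$ are flat and the unstable cells have volume at most $4^{-d}/2$.

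\emph{Flatness.} Half-spaces cut out at most $2^{(d+1)^2}$ subsets of $V_d$ \cite{Cover}. A given set of at least $2^{d/2-2}$ vertices contains no entry $F_w\ge d/4$ with probability at most $\exp(-2^{d/2-2}e^{-d/4})$. Since $\sqrt2>e^{1/4}$, we may assume that every half-space with at least $2^{d/2-2}$ vertices contains such an entry.

Let $\sigma$ be stable and meet $B$, and let $\|a-f\|_\infty\le\delta$. Write $\ell=\ell^a_\sigma$ and $\Gamma=\|\nabla\ell\|_1$, and let $z$ be the centre of the cube. At a point of $\sigma\cap B$ the value of $\ell$ is an average of values of $a$. Hence $\ell(z)\le\log d+\delta+\Gamma/8$.

Take the $\lceil d/2\rceil$ coordinates with the largest partial derivatives in modulus, and set each to the value that makes $\ell$ smaller. At least half of the ways of completing this to a vertex give $\ell\le\ell(z)-\Gamma/4$. So this half-space contains at least $2^{d/2-2}$ vertices, and one of them has $\ell(w)\ge a(w)\ge\log(d/4)-\delta$. Combining the two bounds gives $\Gamma\le8\log4+16\delta<12$.

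\emph{Stability.} Let $x$ be uniform in the cube, let $\sigma$ be the cell of $f$ containing it, and put $\lambda=\lambda^\sigma(x)$. This vector maximises $\langle\lambda,f\rangle$ among probability vectors on $V_d$ with barycentre $x$. Put $\gamma=8^{-d}$. Some vertex of $\sigma$ has $\lambda_w<\gamma$ with probability at most $d(d+1)\gamma$. Suppose that this does not happen and that $\sigma$ is unstable.

Then $a(u)\ge\ell^a_\sigma(u)$ for some vertex $u\notin\sigma$ and some $a$ within $\delta$ of $f$. Move $\lambda$ in the direction $e_u-\lambda^\sigma(u)$ until the coordinate of some $w\in\sigma$ vanishes. This keeps the barycentre and does not decrease $\langle\lambda,a\rangle$, so it decreases $\langle\lambda,f\rangle$ by at most $2\delta$. Hence there is $w$ with $\lambda_w\ge\gamma$ such that the optimum under the extra constraint $\lambda_w=0$ is within $2\delta$ of the true optimum.

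Fix $w$, $x$ and all heights other than $f(w)$. The true optimum is a convex function $\Psi$ of $f(w)$, with subgradient $\lambda_w$. The constrained optimum is a constant $\Psi_0\le\Psi$; if it is infeasible, the event just described cannot occur for $w$. Let $t_0$ be the least point at which the right derivative of $\Psi$ is at least $\gamma$. The event forces $f(w)\ge t_0$ and
\[
2\delta\ge\Psi(f(w))-\Psi_0\ge\gamma\,(f(w)-t_0).
\]
This has probability at most $2\delta/\gamma$. Summing over $w$, the expected volume of the unstable cells is at most $d(d+1)\gamma+2^{d+1}\delta/\gamma=o(4^{-d})$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:near}
There is a constant $\Lambda\ge1$ such that, for large $d$, with probability at least $e^{-\Lambda d}$ the shape of a random table on $V_{d+1}$ has a bridge whose value at the logarithm of that table is less than $\eta=d^{-d/10}$.
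\end{lemma}

\begin{proof}
Write $f(w)$ and $f'(w)$ for the heights at $(0,w)$ and $(1,w)$, where $w\in V_d$. Partition $\R^{V_d}$ into grid boxes of side $\delta$. Call a box \emph{good} if it contains a generic function with the properties in Lemma~\ref{lem:good}. For large $d$, the function $f$ lies in a good box with probability at least $1/2$. Condition on such a box $\Omega$.

On $\Omega$, the logarithm of the density of $f$ has partial derivatives bounded by $2d$ in modulus, so it varies by at most $2^{d+1}d\delta<\log2$. The conditional law of $f$ is therefore at least half the uniform law on $\Omega$.

Apply Lemma~\ref{lem:slopes} to the stable flat cells of one function witnessing that $\Omega$ is good. We obtain $y\neq0$ and simplices $\sigma_1,\dots,\sigma_m$ with separated vectors $\mu^{\sigma_i}(y)$, where we keep only
\[
m=\Big\lfloor\frac{\delta}{8d\eta}\Big\rfloor\le d^{d/10}
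\]
of them. These choices depend only on $\Omega$. For every $f\in\Omega$, each $\sigma_i$ is a cell of $f$ with $\|\nabla\ell^f_{\sigma_i}\|_1<12$. Put
\[
s_i=\ell^f_{\sigma_i}(y)-\ell^f_{\sigma_i}(0)\in(-12,12),\qquad Z=\bigcup_{i=1}^m(s_i-\eta,\,s_i).
\]

Let $f$ be uniform on $\Omega$ for the moment. By \eqref{eq:slope}, for $i\ne j$ the difference $s_i-s_j$ is a linear form in $f$ with a coefficient of modulus at least $1/(2d)$. So $P(|s_i-s_j|<\eta)\le4d\eta/\delta$. Each of the $m$ intervals is therefore disjoint from all the others with probability at least $1/2$. Under the true conditional law, the expected length of $Z$ is at least $m\eta/4\ge\delta/(64d)$ for large $d$.

Now consider the following event for the independent heights $f'$:
\[
f'(w)\le\log d\ \ (w\ne0,y),\qquad f'(0)-\log d\in[12,13],\qquad f'(y)-f'(0)\in Z .
\]
The first condition has probability at least $1/2$. The other two place $f'(0)$ and $f'(y)$ in $[\log d-1,\log d+25]$, where the density is at least $\exp(-e^{25}d)$. So, without conditioning, the event has probability at least
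\[
\frac14\cdot\frac{\delta}{64d}\exp(-2e^{25}d)\ge e^{-\Lambda d}
\]
for a suitable constant $\Lambda$.

On this event choose $i$ with $f'(y)-f'(0)\in(s_i-\eta,s_i)$, and put $\ell=\ell^f_{\sigma_i}$. The affine function
\[
(x_1,w)\mapsto\ell(w)+x_1\big(f'(0)-\ell(0)\big)
\]
agrees with the heights on $\{0\}\times\sigma_i$ and at $(1,0)$. It exceeds the other heights on the facet $x_1=0$, since $\sigma_i$ is a cell of $f$. On the facet $x_1=1$ it exceeds $f'(0)-12\ge\log d$, and at $(1,y)$ it exceeds $f'(y)$ by an amount in $(0,\eta)$. Thus $(\{0\}\times\sigma_i)\cup\{(1,0)\}$ is a cell. The inequality for this cell at $(1,y)$ says that
\[
b(a)=a(1,0)-a(1,y)+\sum_w\mu^{\sigma_i}_w(y)\,a(0,w)
\]
is positive on the cone of the shape. This is the required bridge.
\end{proof}

The last lemma passes from one random point of a cone to the whole cone.

\begin{lemma}\label{lem:cone}
Let $T$ be a shape in dimension $n$ that is not $\theta$-thin. Conditioned on $F\in R_T$, with probability at least $1/2$ every bridge of $T$ satisfies $b(f)\ge\theta/(6N(N+1))$.
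\end{lemma}

\begin{proof}
Let $a^*\in C_T$ be the centroid of the convex body $\overline{C_T}\cap[-1,1]^N$. By Minkowski's bound on the position of the centroid \cite{BF}, a nonnegative affine function on an $N$-dimensional convex body is at most $N+1$ times its value at the centroid. Hence $b(a^*)\ge\theta/(N+1)$ for every bridge $b$.

The density of $f$ is $e^{-U}$, where $U(a)=\sum_w(e^{a(w)}-a(w))$ is convex and nonnegative, and $U(a^*)\le2N$. Put $\varepsilon=1/(6N)$. Since $C_T$ is a convex cone, $C_T+\varepsilon a^*=(1-\varepsilon)C_T+\varepsilon a^*\subseteq C_T$, and
\begin{align*}
P(f\in C_T+\varepsilon a^*)&=(1-\varepsilon)^N\int_{C_T}e^{-U((1-\varepsilon)a+\varepsilon a^*)}\,da\\
&\ge(1-\varepsilon)^Ne^{-2\varepsilon N}p_T\ \ge\ (1-3\varepsilon N)p_T=p_T/2 .
\end{align*}
On $C_T+\varepsilon a^*$ every bridge is at least $\varepsilon b(a^*)$.
\end{proof}

\subsection{Almost All Regions Are Thin}

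\begin{theorem}\label{thm:thin}
There is a constant $\kappa>0$ such that, for large $n$, the shapes that are not $n^{-\kappa n}$-thin have total volume at most $\exp(-2^{n/2})$.
\end{theorem}

\begin{proof}
Let $d=\lfloor n/(10\Lambda)\rfloor$ and $\eta=d^{-d/10}$. Fixing the last $n-d-1$ coordinates partitions $V_n$ into $2^{n-d-1}$ faces, which carry independent random tables. A bridge for the shape of one of these faces is a bridge for the shape of the whole table. By Lemma~\ref{lem:near}, the probability that no bridge has $b(f)<\eta$ is at most
\[
\exp\big(-2^{n-d-1}e^{-\Lambda d}\big)\le\tfrac12\exp(-2^{n/2})
\]
for large $n$. By Lemma~\ref{lem:cone}, the shapes that are not $6N(N+1)\eta$-thin have total volume at most twice this. Finally, $6N(N+1)\eta\le n^{-\kappa n}$ for $\kappa=1/(200\Lambda)$ and large $n$.
\end{proof}

\section{Simpson Conversion in High Dimensions}\label{S:main}

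Thinness does not by itself force conversion: the sum of $F$ and a multiple of $F$ always has the shape of $F$. We need to show that such coincidences are rare. Given a coordinate $j\ne1$ and $s,t>0$, let $G^{s,t}$ be the table with entries
\[
G^{s,t}_w=s^{w_1}t^{w_j}G_w .
\]
This changes the main effects of two variables. It adds an affine function to $g$, so it changes neither the conditional odds ratios nor the shape.

\begin{lemma}\label{lem:area}
Let $T$ be $\theta$-thin. There is a coordinate $j\neq1$ such that, for all $M\ge1$ and all tables $F,G$ with entries in $[1/M,M]$, the set
\[
\{(s,t)\in[1,2]^2:F+G^{s,t}\in R_T\}
\]
has area at most $15M^2\sqrt{\theta\log 5M}$.
\end{lemma}

\begin{proof}
Let $b$ be a bridge witnessing thinness, with $v$, $v'$ and $j$ as in the definition. The entries of $H=F+G^{s,t}$ lie in $[1/M,5M]$. So $H\in R_T$ implies $0<b(h)\le\theta'$, where $\theta'=\theta\log5M$.

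Only two terms of $b(h)$ depend on $s$, and
\[
\frac{\partial}{\partial s}\,b(h)=\frac{G_{v'}}{F_{v'}+sG_{v'}}-\frac{tG_v}{F_v+stG_v}
=\frac{G_vF_{v'}}{H_vH_{v'}}\,(t_0-t),\qquad t_0=\frac{G_{v'}F_v}{G_vF_{v'}} .
\]
For fixed $t$ with $|t-t_0|\ge r$, this derivative has constant sign and modulus at least $r/(25M^4)$. The admissible values of $s$ then have measure at most $25M^4\theta'/r$. The area is thus at most $2r+25M^4\theta'/r$, and we take $r=5M^2\sqrt{\theta'}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] For every shape $T$ outside a set of total volume at most $\exp(-2^{n/2})$, there is a coordinate $j\ne1$ with the following property. If $F$ and $G$ are any tables of shape $T$ with entries in $[n^{-cn},n^{cn}]$, then $F+G^{s,t}$ has shape $T$ only for $(s,t)$ in a subset of $[1,2]^2$ of area at most $n^{-cn}$.
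\item[(b)] A matched pair of tables on $n$ binary variables is a Simpson conversion with probability at least $1-n^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=n^{-\kappa n}$, $M=n^{\kappa n/8}$ and $c=\kappa/10$. For large $n$, the bound in Lemma~\ref{lem:area} is at most $n^{-\kappa n/5}$. Part (a) now follows from Theorem~\ref{thm:thin}.

For (b), condition on a $\theta$-thin shape $T$ and take $j$ from Lemma~\ref{lem:area}. Let $s,t\in[1,1+1/N]$, and put $\rho_w=s^{w_1}t^{w_j}\ge1$. The region $R_T$ is invariant under $G\mapsto G^{s,t}$. So the conditional density of $G^{s,t}$ at $Y\in R_T$ is
\[
\frac1{p_T}\prod_w\frac{e^{-Y_w/\rho_w}}{\rho_w}\ \ge\ \frac{(st)^{-N/2}}{p_T}\prod_we^{-Y_w}\ \ge\ \frac1e\cdot\frac1{p_T}\prod_we^{-Y_w}.
\]
The last expression is $1/e$ times the conditional density of $G$. Since $F$ and $G$ are independent given $T$,
\[
P(F+G\in R_T\mid T)\le e\,P(F+G^{s,t}\in R_T\mid T).
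\]

Average this over $(s,t)$ in the square $[1,1+1/N]^2$, whose area is $N^{-2}$, and then over $T$. Each of $F$ and $G$ is a random table, so some entry lies outside $[1/M,M]$ with probability at most $2N(1/M+e^{-M})\le4N/M$. Hence
\[
P(F+G\in R_T)\le\exp(-2^{n/2})+e\Big(\frac{4N}M+N^2n^{-\kappa n/5}\Big)\le n^{-cn}
\]
for large $n$. The table $F+G$ has a density, so it almost surely has a shape. When that shape is not $T$, the pair is a Simpson conversion.
\end{proof}

\section{Further Observations \& Open Problems}\label{S:future}

\subsection{Pairwise Associations Survive}

In dimension three, the obstructions to conversion found in \cite{LS} all come from $2\times2$ slices. One might expect the conversions in Theorem~\ref{thm:main} to come with Simpson reversals in a positive proportion of these slices. They do not.

\begin{proposition}\label{prop:slices}
For a matched pair, the probability that a given $2\times2$ slice exhibits a Simpson reversal tends to $0$ as $n\to\infty$.
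\end{proposition}

\begin{proof}
Fix a vertex $v$, and let $D_v$ be the proportion of the $\binom n2$ squares at $v$ whose diagonal contains $v$. It depends only on the shape. Given $f(v)$, it is an average of indicators with mean $\psi(f(v))$. Here $\psi(t)=P(t+X_1>X_2+X_3)$ for independent logarithms $X_i$ of exponential variables, so $\psi$ is continuous and strictly increasing.

Indicators belonging to disjoint pairs of coordinates are conditionally independent, so the conditional variance of $D_v$ is $O(1/n)$. Thus $D_v-\psi(f(v))\to0$ in probability, and likewise for $g$. The laws of $f(v)$ and $g(v)$ do not depend on $n$, so $f(v)-g(v)\to0$ in probability.

It follows that the log odds ratios of the slice in $F$ and in $F+G$ differ by a quantity tending to $0$ in probability. The first has a continuous law that does not depend on $n$. So their signs agree with probability tending to $1$.
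\end{proof}

For a matched pair with many variables, then, pooling almost certainly changes the shape, while it preserves all but a vanishing proportion of the conditional pairwise associations. Checking a few $2\times2$ slices is unlikely to reveal the change.

\subsection{Open Problems}

The conversion probability for independent $2\times2\times2$ tables remains unknown. By Corollary~\ref{cor:agree}, either it or the probability of agreement without conversion is transcendental.

In high dimensions, it is natural to ask whether conversion is still almost certain for independent tables conditioned to agree. The weights $p_T^2$ may favour the exceptional shapes in Theorem~\ref{thm:thin}, so a different argument seems necessary. More ambitiously, does $P(F+G\in R_T\mid F,G\in R_T)$, for independent random tables, tend to $0$ uniformly over all shapes $T$? Finally, we have made no attempt to optimise $c$, and the true rate of decay in Theorem~\ref{thm:main}(b) is open.

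\end{document}
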